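# Unpaired de Finetti: On the Identification of Causal Structure from One Variable per Unit

Claude

*Autonomous unpublished manuscript*

## Abstract

Exchangeable data generated by *independent causal mechanisms (ICM)* determine their causal graph, under faithfulness, from two fully measured units per environment. We ask what can be learned when every unit reveals a single variable, so that no two variables are ever observed together. For $d$ categorical variables, both the graph and the joint distribution of a unit can still be recovered. We first show that reweighting environments by a polynomial in their margins reproduces an intervention. Given a causal order and varying mechanisms, this yields the joint and all interventional distributions of a unit from $2^{d-1}$ single measurements per environment. We then prove that, for generic priors, $3\cdot 2^{d-2}$ measurements per environment identify the graph itself, and we give a consistent algorithm. Finally, we show that both numbers are exactly optimal in the worst case once variables take four values. The first stays exponential even when every node has at most two parents.

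## 1 Introduction

Causal discovery usually starts from joint observations. Guo et al. (2023) showed that joint observations are more informative when they are exchangeable than when they are i.i.d. If each environment draws its mechanisms independently, conditional independences across two units of one environment single out the causal graph. Their tests use several variables of the same unit.

Such measurements are not always available. An assay may destroy the cell it is applied to, and separate surveys of a region reach different people. In the extreme case each unit contributes one variable. With i.i.d. units, the data then consist of $d$ marginal distributions, which are compatible with every graph. With many environments, one also sees how the margins vary together. Ecological regression (Goodman, 1953; McCartan and Kuriwaki, 2025) uses this to recover the effect of one categorical variable on an outcome, when the direction is known. To treat several dependent causes in that way, one needs their joint table in each environment.

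We show that under the ICM principle neither the directions nor any joint table need be supplied. Our contributions are as follows.

- **Reconstruction theorems** (§3). An intervention on a source node can be imitated by signed weights on environments. Iterating gives an explicit formula for the mean of every mechanism.
- **An identifiability theorem** (§4). For an open dense set of priors, single measurements identify the graph among all ICM-generative processes. Section 5 turns the proof into a consistent algorithm.
- **Exact sample thresholds** (§6). Our arguments use $2^{d-1}$ units per environment when a causal order is known and $3\cdot2^{d-2}$ when it is not. In each case we construct processes for which one unit fewer fails, however many environments are observed.

## 2 Preliminaries

### 2.1 The Causal Framework

Let $\mathcal G$ be a DAG on $[d]$, $d\ge2$. The variable $X_i$ takes values in a set $\mathcal X_i$ of finite size $k_i\geq 2$. Write $\Delta_i$ for the simplex of distributions on $\mathcal X_i$, and $e_y$ for its vertex at $y$.

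**Definition 1 (ICM-generative process; Guo et al., 2023).** Draw conditional probability tables $\theta_i\sim\nu_i$ independently for $i\in[d]$. Given $\theta$, draw units $\mathbf X_{:;1},\mathbf X_{:;2},\dots$ independently from
$$P_\theta(x)=\prod_i\theta_i(x_i\mid \mathrm{pa}_i).$$

One draw of $\theta$ is an *environment*, and $X_{i;n}$ is variable $i$ of unit $n$. We call $\theta_i(\cdot\mid\mathrm{pa}_i)\in\Delta_i$ a *row*. The priors $\nu_i$ are arbitrary, so rows of one table may be dependent. We write $\theta_i(\cdot\mid x)$ whenever $x$ specifies the parents of $i$.

The *mean tables* are $\mu_i=\mathbb E\theta_i$. By independence, one unit has distribution $\prod_i\mu_i(x_i\mid \mathrm{pa}_i)$. Intervening on that unit deletes the corresponding factors (Guo et al., 2024b). The mean tables therefore determine its joint and interventional distributions.

A set $A\subseteq[d]$ is *ancestral* if it contains the parents of its members. For such $A$ and $x\in\mathcal X_A$, the intervention $\mathrm{do}(X_A=x)$ gives an ICM-generative process $P^x$ on $\mathcal G-A$. Its rows are rows of the original process $P$. For $A=\emptyset$, $P^x=P$.

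### 2.2 Unpaired Exchangeable Data

**Definition 2 (Unpaired law).** The *unpaired law* $\mathcal U_N(P)$ is the family of distributions of
$$(X_{i_1;1},X_{i_2;2},\dots,X_{i_N;N}),\qquad i_1,\dots,i_N\in[d].$$

Let $M_i\in\Delta_i$ be the marginal distribution of $X_i$ under $P_\theta$. We call the random vectors $M=(M_1,\dots,M_d)$ the *margins*. Then
$$P(X_{i_1;1}=y_1,\dots,X_{i_N;N}=y_N)=\mathbb E\prod_{n=1}^N M_{i_n}(y_n).\tag{1}$$
Since $\sum_yM_i(y)=1$, knowing $\mathcal U_N(P)$ is the same as knowing the moments of $M$ up to degree $N$. We write $M^x$ for the margins of $P^x$. If $i$ is a source of $\mathcal G-A$, then $M_i^x=\theta_i(\cdot\mid x)$.

Polynomials on $\Delta_i$ are regarded as functions, so "nonzero" means not identically zero on $\Delta_i$.

**Definition 3 (Varying mechanisms).** A random point $V\in\Delta_i$ is *$n$-varying* if no nonzero polynomial of degree at most $n$ vanishes at $V$ almost surely. A process is *varying* if each of its rows is $2^{d-1}$-varying.

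It suffices that each row has a density, however concentrated.

## 3 Reconstruction Theorems

We begin with the classical case of two binary variables $X\to Y$. Let $u$ and $v$ be the probabilities of $X=1$ and $Y=1$ in an environment, and let $\psi_x=P_\theta(Y=1\mid X=x)$. Then $v=(1-u)\psi_0+u\psi_1$, with $(\psi_0,\psi_1)$ independent of $u$. So $\mathbb E[v\mid u]$ is a line, and extending it to $u=1$ gives Goodman's formula
$$\mathbb E\psi_1=\mathbb Ev+(1-\mathbb Eu)\,\frac{\operatorname{Cov}(u,v)}{\operatorname{Var}u}.$$

A third variable caused by both $X$ and $Y$ cannot be handled in this way. Its margin is linear in the joint table of $(X,Y)$, and that table is never seen. We instead extend the moments of all remaining margins to $u=1$ at once. This produces the unpaired law of a smaller process, to which the same step applies.

If $V\in\Delta_i$ is $n$-varying, then $\mathbb E[g(V)h(V)]$ is an inner product on polynomials of degree at most $n$. For each $y\in\mathcal X_i$ there is therefore a unique such polynomial $K$ with
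$$\mathbb E[K(V)h(V)]=h(e_y)\qquad\text{whenever }\deg h\le n.\tag{2}$$
This is the Christoffel–Darboux *kernel of degree $n$ of $V$ at $y$*. It is computed from the moments of $V$ up to degree $2n$.

**Theorem 1 (Intervention by reweighting).** *Let $i$ be a source whose margin $M_i$ is $n$-varying, and let $K$ be its kernel of degree $n$ at $y$. Let $M^y$ be the margins under $\mathrm{do}(X_i=y)$. For every polynomial $f$ of degree at most $n$ in the other margins,*
$$\mathbb E f(M^y)=\mathbb E\big[K(M_i)\,f(M)\big].\tag{3}$$

Informally, $2n$ observed units are worth $n$ units from an experiment that was never run. The weights may be negative, so no environment has to come close to the intervention.

**Theorem 2 (Reconstruction).** *Let $P$ be varying, with topological order $1,\dots,d$. Fix $j$ and $x\in\mathcal X_{[j-1]}$. For $i<j$, let $K_i$ be the kernel of degree $2^{j-1-i}$ of the row $\theta_i(\cdot\mid x)$ at $x_i$. Then*
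$$\mu_j(\cdot\mid x)=\mathbb E\Big[M_j\prod_{i<j}K_i(M_i)\Big].\tag{4}$$
*Moreover, every ICM-generative process that admits the same order and has the same unpaired law for $N=2^{d-1}$ has the same mean tables.*

Proofs are in Appendix A. No faithfulness is assumed. If all rows have densities, the unpaired laws for all $N$ also determine the distribution of each row across environments.

As an example, suppose a mutation affects a protein level, both affect drug response, and each biopsy supports only one of the three assays. Four biopsies per hospital, over many hospitals, determine the joint distribution of the three variables, including any interaction between mutation and protein.

## 4 Identifiability Result

Theorem 2 needs a causal order, and conditional independence cannot generally provide one. Suppose $\mathcal G$ has a single source. Two unpaired observations are then joined by a path that climbs to the source of one unit, passes through the shared mechanism, and descends in the other unit. This path has no collider and no observed interior node. Hence no two observations are d-separated by others.

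We use a moment condition instead.

**Definition 4 (Source test).** Node $i$ *passes the source test* if, for all $j\ne i$ and $y\in\mathcal X_j$, there is an affine function $a$ with
$$\mathbb E\big[(M_j(y)-a(M_i))\,q(M_i)\big]=0\qquad\text{whenever }\deg q\le2.$$

Equivalently, the residuals of least-squares regression on $M_i$ are orthogonal to all quadratics in $M_i$. The test depends only on $\mathcal U_3$, and every source passes it.

**Definition 5 (Margin faithfulness).** A process is *margin-faithful* to $\mathcal G$ if:

1. whenever $A$ is ancestral and $j\notin A$ has a parent outside $A$, there is $x\in\mathcal X_A$ such that $j$ fails the source test in $P^x$;
2. every mean table $\mu_j$ depends on each parent of $j$.

**Theorem 3 (Identifiability).** *Let $P$ be varying and margin-faithful to $\mathcal G$. Let $P'$ be any ICM-generative process on any DAG $\mathcal G'$. If*
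$$\mathcal U_N(P)=\mathcal U_N(P')\qquad\text{for }N=3\cdot2^{d-2},$$
*then $\mathcal G\subseteq\mathcal G'$ and the two processes have the same mean tables. If $P'$ satisfies condition 2 for $\mathcal G'$, then $\mathcal G=\mathcal G'$.*

Any process on $\mathcal G$ is also a process on each acyclic supergraph. The theorem thus says that $\mathcal G$ is the unique smallest graph that explains the data. The first conclusion makes no assumption on the competing process.

Condition 2 follows from the faithfulness assumed by Guo et al. (2023). Something like condition 1 is unavoidable, because a Dirichlet prior on the joint table gives independent mechanisms in every order (Geiger and Heckerman, 1997). Such cases are exceptional.

**Theorem 4 (Genericity).** *For every DAG and all alphabet sizes there is a polynomial $\Pi$ in finitely many moments of $\nu_1,\dots,\nu_d$ such that $\Pi\neq0$ implies that the process is varying and margin-faithful. The set of priors with $\Pi\ne0$ is open and dense in the weak topology.*

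See Appendix B for both proofs.

## 5 Causal Structure Learning in Unpaired Multi-environment Data

Suppose we have $L$ independent environments with $N=3\cdot2^{d-2}$ units each. Every unit reveals one variable, chosen uniformly and independently. By (1), rescaled empirical frequencies estimate all moments of $M$ up to degree $N$.

**Algorithm.** Start with $A=\emptyset$. Keep estimated moments of $M^x$ for every $x\in\mathcal X_A$, and repeat the following steps until $A=[d]$.

1. For each $i\notin A$, regress every coordinate of the other remaining margins on $M_i^x$. Let $S_i$ be the sum of the squared inner products between these residuals and the quadratic monomials in $M_i^x$, summed also over $x$. Select a node $i$ with smallest $S_i$.
2. Record the estimate of $\mathbb EM_i^x$ as $\hat\mu_i(\cdot\mid x)$.
3. Use (3) to compute the moments of $M^{(x,y)}$ for each $y\in\mathcal X_i$, up to half the current degree, rounded down. Add $i$ to $A$.

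Finally, draw $l\to j$ if changing $x_l$ alone can change an entry of $\hat\mu_j$ by more than $L^{-1/4}$.

**Corollary 1.** *If $P$ is varying and margin-faithful, the algorithm returns $\mathcal G$ with probability tending to one as $L\to\infty$. The estimated mean tables have error $O_P(L^{-1/2})$.*

The proof is in Appendix C. The constants depend on the conditioning of the moment matrices and can be very large.

## 6 Optimality

Each step above halves the usable number of units. This loss cannot be avoided. Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers.

**Theorem 5 (Exact thresholds).**

*(a) Suppose $k_i\ge3$ for $i<d$. There are two varying processes on the same DAG that have different one-unit distributions and the same unpaired law for $N=2^{d-1}-1$.*

*(b) Suppose $k_i\ge4$ for all $i$. There are two varying, margin-faithful processes whose graphs orient an edge in opposite directions and which have the same unpaired law for $N=3\cdot2^{d-2}-1$.*

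*(c) Suppose $d\ge4$ and $k_i=3$ for $i<d$. The conclusion of (a) holds with $N=3F_{d-1}-3$ on a DAG in which every node has at most two parents.*

The constructions, given in Appendix D, use priors that are invariant under a rotation. Every margin turns with frequency at most one. Each new node, however, roughly doubles the frequency of a certain feature of the joint distribution. A feature of frequency $Q$ is uncorrelated with every product of fewer than $Q$ margins.

## 7 Discussion

**Causal exchangeability.** The model is that of Guo et al. (2023), and its interventional theory is due to Guo et al. (2024b). Both works observe several variables per unit. With full measurements, one unit per environment gives the joint distribution and two give the graph. Theorems 2, 3 and 5 give the corresponding numbers for single measurements, with margin faithfulness in place of faithfulness.

**Ecological inference.** The case $d=2$ of Theorem 2 is Goodman's regression. King (1997) develops a parametric version, and Cross and Manski (2002) study partial identification. McCartan and Kuriwaki (2025) treat one categorical predictor with covariates. Their Riesz representer plays the role of our degree-one kernel, and they use linearity as a specification test. The polynomial form of conditional moments behind Theorem 1 is familiar from random coefficient regression (Beran and Hall, 1992). The new ingredients here are the recursion along a DAG, the recovery of the graph, and the matching lower bounds.

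**Causal learning from margins.** Schur et al. (2026) estimate linear effects from unpaired data in many small environments. They allow hidden confounding, take the roles of the variables as known, and use environments as instruments. Gresele et al. (2022) and Guo et al. (2024a) combine overlapping sets of jointly observed variables, and Sturma et al. (2023) study linear latent models for unpaired domains. A recent preprint on causal discovery from batched marginal tables (arXiv:2612.47709) draws on the literature on broken samples, in which the same units enter every margin. In our setting no unit enters two margins.

**Related techniques.** The source test is the third-moment asymmetry of Dodge and Rousson (2001) and Wang and Drton (2020), applied to margins. Removing sources one at a time follows Shimizu et al. (2011). Rotating phases to hide a signal from low moments resembles lower bounds for multi-reference alignment (Bandeira et al., 2020).

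**Limitations.** Theorem 5 is a worst-case statement, and typical priors may need fewer units. It also does not cover binary variables. For these, Theorems 1–4 hold, but we only show that the threshold of Theorem 2 lies between $d$ and $2^{d-1}$ (Appendix D.4). We assume independent mechanisms and no hidden confounders throughout.

**Conclusion.** Independent variation of mechanisms can replace joint measurement altogether. The number of units required in each environment then grows, in the worst case, by a factor of exactly two with each variable.

## A Proof of the Reconstruction Theorems

**Proof of Theorem 1.** Since $i$ is a source, $M_i=\theta_i$ and
$$M_j=\sum_{z\in\mathcal X_i}M_i(z)\,M_j^z\qquad(j\neq i).\tag{5}$$
The family $(M^z)_z$ is a function of the other mechanisms, so it is independent of $M_i$. Hence $\mathbb E[f(M)\mid M_i]=h(M_i)$, where
$$h(t)=\mathbb E f\Big(\sum_z t(z)M^z\Big).$$
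This is a polynomial in $t$ of degree at most $n$, and $h(e_y)=\mathbb Ef(M^y)$. Now apply (2). ∎

Say that two processes *agree to degree $n$* if their margins have the same moments up to degree $n$.

**Lemma 1.** *Let $i$ be a source in both $P$ and $P'$, with $M_i$ $n$-varying under $P$. If $P$ and $P'$ agree to degree $2n$, then $P^y$ and $P'^y$ agree to degree $n$ for every $y\in\mathcal X_i$.*

*Proof.* Both processes induce the same inner product on polynomials of degree at most $n$ in $M_i$. So $M_i$ is $n$-varying under $P'$ too, with the same kernel. The right side of (3) is the expectation of a polynomial of degree at most $2n$. ∎

**Proof of Theorem 2.** Fix $y\in\mathcal X_j$. For $0\le t<j$, put $x^t=(x_1,\dots,x_t)$ and
$$f_t(M)=M_j(y)\prod_{t<i<j}K_i(M_i),\qquad \deg f_t\le1+\sum_{t<i<j}2^{j-1-i}=2^{j-1-t}.$$
For $t\geq1$, node $t$ is a source of $P^{x^{t-1}}$ with margin $\theta_t(\cdot\mid x)$. Theorem 1 with $n=2^{j-1-t}$ gives
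$$\mathbb Ef_{t-1}(M^{x^{t-1}})=\mathbb Ef_t(M^{x^t}).$$
Chaining these equalities gives $\mathbb Ef_0(M)=\mathbb EM_j^x(y)=\mu_j(y\mid x)$, which is (4).

Now let $P'$ admit the same order and agree with $P$ to degree $2^{d-1}$. By Lemma 1 and induction, $P^x$ and $P'^x$ agree to degree $2^{d-1-t}\ge1$ for all $t\le d-1$ and $x\in\mathcal X_{[t]}$. So $\mu_{t+1}(\cdot\mid x)=\mathbb EM^x_{t+1}$ is the same for both. ∎

If all rows of $P$ have densities and $P'$ agrees with $P$ to every degree, the same induction matches all moments of each row. On a simplex, these determine its distribution.

## B Proof of the Identifiability Result

### B.1 Proof of Theorem 3

By (5), $\mathbb E[M_j(y)\mid M_i]$ is affine when $i$ is a source. So sources pass the source test.

Relabel the nodes so that $1,\dots,d$ is a topological order of $\mathcal G'$, and put $N_t=\lfloor3\cdot2^{d-2-t}\rfloor$. We claim that for $0\le t\le d-1$:

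- $[t]$ is ancestral in $\mathcal G$;
- $P^x$ and $P'^x$ agree to degree $N_t$ for all $x\in\mathcal X_{[t]}$.

For $t=0$ this is the hypothesis. Suppose it holds for some $t\le d-2$, so that $N_t\ge3$. Node $t+1$ is a source of $\mathcal G'-[t]$. It passes the source test in every $P'^x$, and hence in every $P^x$. By condition 1 it has no $\mathcal G$-parent outside $[t]$. Thus $[t+1]$ is ancestral in $\mathcal G$.

The margin of $t+1$ in $P^x$ is now a row of $P$. It is $N_{t+1}$-varying because $N_{t+1}\le2^{d-1}$. Since $2N_{t+1}\le N_t$, Lemma 1 completes the induction.

It follows that $1,\dots,d$ is a topological order of $\mathcal G$. As $N_t\ge1$, we have $\mu_{t+1}(\cdot\mid x)=\mu'_{t+1}(\cdot\mid x)$ for all $x\in\mathcal X_{[t]}$. If $l\to j$ in $\mathcal G$, then $\mu_j$ depends on $x_l$ by condition 2. So does $\mu_j'$, and therefore $l\to j$ in $\mathcal G'$. If $P'$ satisfies condition 2, the reverse inclusion follows in the same way. ∎

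### B.2 Proof of Theorem 4

By independence, every moment of every $M^x$ is a polynomial in moments of the priors. For each of the finitely many required conditions, we give a polynomial in these moments whose nonvanishing implies the condition and which is nonzero for some priors.

*Varying rows.* Take the Gram determinant of a basis of polynomials of degree at most $2^{d-1}$ in the row. It is nonzero for a uniform row.

*Condition 2.* Take the difference between corresponding entries of two rows of $\mu_j$ whose parent values differ only at the given parent.

*Condition 1.* Fix $A$, a node $j\notin A$ with a parent $l\notin A$, and any $x\in\mathcal X_A$. Fix $z\in\mathcal X_l$ and distinct $y,y'\in\mathcal X_j$. Define
$$\Gamma=\det\mathbb E\left[\begin{pmatrix}M_j^x\\ M_j^x(y)^2\end{pmatrix}\begin{pmatrix}M_j^x\\ M_l^x(z)\end{pmatrix}^{\!\top}\right].$$
Affine functions on $\Delta_j$ are linear combinations of the coordinates. So if $j$ passes the source test in $P^x$, the last column is a combination of the others and $\Gamma=0$.

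We now find priors with $\Gamma\ne0$. Let all rows of $\theta_l$ equal one random vector $V$, chosen so that $a=V(z)-\mathbb EV(z)$ has $\mathbb Ea^3\neq0$. Let $B$ be uniform on a small ball inside $\Delta_j$. For small $\varepsilon>0$, set
$$\theta_j(\cdot\mid\mathrm{pa}_j)=B+\varepsilon\,\mathbf 1\{x_l=z\}(e_y-e_{y'}).$$
Whatever the other priors are, $M_l^x=V$ and $M_j^x=B+\varepsilon V(z)(e_y-e_{y'})$.

Write $\tilde B=B-\mathbb EB$. The residual of $V(z)$ after affine regression on $M_j^x$ has the form
$$R=ca-\lambda(\tilde B),\qquad c=1-\varepsilon\lambda(e_y-e_{y'}),$$
for a linear functional $\lambda$ on vectors with sum zero. We have $\mathbb ER^2=\mathbb E[Ra]=c\,\mathbb Ea^2$. If $c=0$, then $R=0$, so $\lambda=0$ and $c=1$, a contradiction. Thus $c\neq0$. Since $\tilde B$ is symmetric and independent of $a$,
$$\mathbb E[R\,M_j^x(y)^2]=\mathbb E[R\,(\tilde B(y)+\varepsilon a)^2]=c\,\varepsilon^2\,\mathbb Ea^3\ne0.$$
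A column operation shows that $\Gamma$ equals this number times $\det\mathbb E[M_j^x(M_j^x)^\top]$. That determinant is positive because $M_j^x$ has a density.

Let $\Pi$ be the product of all these polynomials. The attainable vectors of the relevant prior moments form a convex set. Each factor vanishes only on a null subset of it, for Lebesgue measure on its affine hull. So $\Pi\neq0$ at some priors $\nu^*$.

Moments are weakly continuous, which gives openness. For any priors $\nu$, the value of $\Pi$ at $((1-t)\nu_i+t\nu_i^*)_i$ is a nonzero polynomial in $t$. It has finitely many zeros, which gives density. ∎

## C Consistency of the Algorithm

We first check that every $M_i^x$ is $1$-varying, even when $i$ is not a source. Suppose $a(M_i^x)=0$ almost surely, with $a$ affine, and let $s\neq i$ be a source of $\mathcal G-A$. By (5),
$$\sum_zM_s^x(z)\,a(M_i^{(x,z)})=0\quad\text{almost surely.}$$
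The row $M_s^x$ is $1$-varying and independent of the coefficients. Hence every $a(M_i^{(x,z)})$ vanishes almost surely. Repeating until $i$ becomes a source, we find that $a$ vanishes almost surely at a row. So $a=0$.

Consequently, along any topological order of $\mathcal G$, all Gram matrices inverted by the algorithm are nonsingular at the true moments. The scores and the estimated tables are smooth functions of the initial moment estimates near their true values. Their errors are therefore $O_P(L^{-1/2})$, simultaneously over the finitely many orders.

The true score $S_i$ is zero for sources and, by condition 1, positive for other nodes. With probability tending to one, every step thus selects a source. The true change in $\mu_j$ under a change of $x_l$ is zero for non-parents. By condition 2 it is somewhere nonzero for parents. The threshold $L^{-1/4}$ separates these cases with probability tending to one. ∎

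## D Proof of Optimality

**Coordinates.** When $k_i\geq3$, identify $\mathcal X_i$ with the vertices of a simplex in $\mathbb C\times\mathbb R^{k_i-3}$ that has the origin in its interior. After a small translation, the complex coordinate $T$ is nonzero at every vertex. A distribution on $\mathcal X_i$ corresponds affinely and bijectively to its mean vector, so we may specify rows by their means. All parameters below are small enough that every row lies in the interior of the simplex.

Write $m_i=\mathbb E_\theta T(X_i)$, where $\mathbb E_\theta$ is expectation under $P_\theta$. The *coordinates* of $M_i$ are $m_i$, $\bar m_i$ and the real coordinates of its mean vector. Two processes agree to degree $N$ exactly when all monomials of degree at most $N$ in these coordinates have equal expectations.

**Frequencies.** Let $\zeta_1,\zeta_2,\dots$ be uniform on a small disc centred at $0\in\mathbb C$. They are independent of each other and of all other random parameters. Given integers $c_i$, the rotation $\zeta_i\mapsto e^{\mathrm ic_i\tau}\zeta_i$ preserves the joint law of all parameters.

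A function of the parameters has *frequency* $c$ if this rotation multiplies it by $e^{\mathrm ic\tau}$ for all $\tau$. Frequencies add under products and change sign under conjugation. A bounded function of nonzero frequency has expectation zero.

**Lemma 2.** *Consider a process on nodes $1,\dots,d-1$, with rows in the interior of the simplex, whose margin coordinates have frequencies in $\{-1,0,1\}$. Let $\chi$ be a function of these nodes such that $Z=\mathbb E_\theta\chi$ has frequency $Q\ge1$ and $\operatorname{Re}Z$ is not almost surely zero. Add node $d$ with rows*
$$\theta_d^\pm(\cdot\mid x)=B\pm\varepsilon\operatorname{Re}\chi(x)\,(e_y-e_{y'}),$$
*where $y\neq y'$ and $B$ is independent and uniform on a small ball inside $\Delta_d$. The two processes agree to degree $Q$ and have different one-unit distributions.*

*Proof.* We have $M_d=B\pm\varepsilon\operatorname{Re}Z\,(e_y-e_{y'})$. A monomial of degree at most $Q$ expands into terms
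$$(\pm1)^{a+b}\,h(B)\,Z^a\bar Z^b\,g,$$
where $g$ is a monomial of degree at most $Q-a-b$ in the earlier margins. If $a+b$ is even, the term does not depend on the sign. If $a+b$ is odd, the frequency of $Z^a\bar Z^b$ has absolute value at least $Q>\deg g$, so the term has expectation zero.

The mean tables of node $d$ differ wherever $\operatorname{Re}\chi\ne0$, and every $x$ has positive probability. ∎

### D.1 Proof of Theorem 5(a)

Define nowhere vanishing functions
$$\chi_0=1,\qquad\chi_i(x)=T(x_i)\,\chi_{i-1}(x)\big/\overline{\chi_{i-1}(x)}.$$
For $i<d$, let the row of node $i$ at $x\in\mathcal X_{[i-1]}$ have mean
$$\big(\zeta_i\,\overline{\chi_{i-1}(x)},\ \omega_i\big).$$
Here the $\omega_i$ are independent and uniform on small balls in $\mathbb R^{k_i-3}$, and are omitted when $k_i=3$. The mechanisms are independent and every row has a density.

Put $Z_i=\mathbb E_\theta\chi_i$. Averaging over $X_i$ first gives
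$$Z_i=\zeta_iZ_{i-1},\qquad m_i=\zeta_i\bar Z_{i-1}.\tag{6}$$
Give $\zeta_i$ frequency $2^{i-1}$. Then $Z_i=\zeta_1\cdots\zeta_i$ has frequency $2^i-1$, and $m_i$ has frequency $2^{i-1}-(2^{i-1}-1)=1$. The real coordinates have frequency zero. Apply Lemma 2 with $\chi=\chi_{d-1}$ and $Q=2^{d-1}-1$. ∎

### D.2 Proof of Theorem 5(b)

**Construction.** Put $D=d-2$, and let $W$ be the first real coordinate of the coding. Let $\xi_1,\dots,\xi_d$ be small bounded i.i.d. variables with a density, mean zero and third moment $\kappa\ne0$. For every node $i$, give its row at $x$ the $W$-coordinate
$$\xi_i+\varepsilon\sum_{l\le\min(i-1,D)}W(x_l).$$
Its further real coordinates, if any, form an independent vector $\omega_i$ that is uniform on a small ball. For $i\le D$, the complex coordinate is as in D.1. So (6) holds for $i\le D$, and $Z=Z_D$ has frequency $2^D-1$.

Let $n=2^d$. By Gauss–Laguerre quadrature (Szegő, 1975, §3.4), there is a random variable $R$ with exactly $n$ values, all positive, such that $\mathbb ER^{2r}=r!$ for $0\le r\le2n-1$. For small $s,\rho>0$, set
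$$\alpha=sRe^{\mathrm i\varphi},\qquad\gamma=s\sqrt{1-\rho^2}\,R'e^{\mathrm i\varphi'},\qquad\beta=\rho\alpha+\gamma.$$
Here $R'$ is a copy of $R$, the angle $\varphi'$ is uniform, and $\varphi$ has density $(1+\cos3\varphi)/2\pi$. These four variables are independent of each other and of everything else. The law of $(\alpha,\beta)$ is invariant under multiplication by $e^{2\pi\mathrm i/3}$, and $\mathbb E\alpha^3=s^3\mathbb ER^3/2\neq0$.

The complex coordinates of the last two rows are:

| | node $d-1$ | node $d$ |
|---|---|---|
| $P$ | $\alpha\,\overline{\chi_D(x)}$ | $\rho T(x_{d-1})+\gamma\,\overline{\chi_D(x)}$ |
| $P'$ | $\rho T(x_d)+\gamma\,\overline{\chi_D(x)}$ | $\alpha\,\overline{\chi_D(x)}$ |

Both are ICM-generative processes on complete DAGs. The first has $d-1\to d$ and the second has $d\to d-1$. The pair $(m_{d-1},m_d)$ equals $(\alpha\bar Z,\beta\bar Z)$ in $P$ and $(\beta\bar Z,\alpha\bar Z)$ in $P'$. All other margin coordinates coincide in the two processes and do not involve $\alpha$ or $\gamma$.

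**The unpaired laws agree.** Consider a monomial $m_{d-1}^a\bar m_{d-1}^{a'}m_d^b\bar m_d^{b'}\,g$ of degree less than $3\cdot2^D$, where $g$ involves only the other coordinates. Its expectation under $P$ is
$$\mathbb E\big[\alpha^a\bar\alpha^{a'}\beta^b\bar\beta^{b'}\big]\cdot\mathbb E\big[\bar Z^{a+b}Z^{a'+b'}g\big].$$
Under $P'$, the roles of $\alpha$ and $\beta$ are exchanged. Put $c=a+b-a'-b'$.

- If $|c|\in\{1,2\}$, the first factor vanishes in both processes, by the threefold symmetry.
- If $|c|\ge3$, then $\deg g<3\cdot2^D-|c|\le|c|(2^D-1)$. The integrand of the second factor has nonzero frequency, so that factor vanishes.
- If $c=0$, expand the first factor in $\alpha,\bar\alpha,\gamma,\bar\gamma$. Only terms with equal powers of $\gamma$ and $\bar\gamma$ survive. They also have equal powers of $\alpha$ and $\bar\alpha$. By the choice of $R$, the factor equals its value for independent circular complex Gaussians $\alpha,\gamma$ with variances $s^2$ and $s^2(1-\rho^2)$. The same is true after the exchange. For such Gaussians, $(\alpha,\beta)$ has covariance $s^2\left(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right)$, and hence the same law as $(\beta,\alpha)$.

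So $P$ and $P'$ agree to degree $3\cdot2^{d-2}-1$. We check the remaining properties for $P$; the argument for $P'$ is symmetric.

**$P$ is varying.** The rows of the first $D$ nodes have densities. For the last two nodes, the support of a row is the product of $n$ concentric circles and a set of positive measure in the real coordinates. A polynomial of degree less than $2n$ that vanishes on the circles has $2n$ zeros on every line through their centre. It therefore vanishes on the whole plane. So these rows are $2^{d-1}$-varying.

**Condition 2.** The $W$-coordinate of each mean table depends on every parent in $[D]$. The complex coordinate of $\mu_d$ is $\rho T(x_{d-1})$, which depends on $x_{d-1}$.

**Condition 1.** The ancestral sets are the sets $[t]$. We must show that each $j\ge t+2$ fails the source test in $P^x$. Any $x\in\mathcal X_{[t]}$ will do.

Suppose first that $t<D$, and let $l=t+1$. In $P^x$, the centred $W$-coordinate of $M_l^x$ is $\xi_l$. That of $M_j^x$ is $w=\sum_ib_i\xi_i$, where $b_j=1$, $b_l>0$, and $b_i=O(\varepsilon)$ for $i\ne j$. The computation behind (6) gives $\chi_t(x)\zeta_{t+1}\cdots\zeta_i$ as the mean of $\chi_i$ under the intervention, for $t\le i\le D$. So the other coordinates of $M_j^x$ are independent of all the $\xi_i$.

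The residual of $\xi_l$ after regression on $M_j^x$ is therefore $\xi_l-(b_l/\sum_i b_i^2)\,w$. Its inner product with $w^2$ is
$$\kappa\,b_l\Big(b_l-\frac{\sum_ib_i^3}{\sum_ib_i^2}\Big).$$
The bracket tends to $-1$ as $\varepsilon\to0$, so $j$ fails the test for small $\varepsilon>0$.

Now suppose $t=D$, so that $j=d$. The complex coordinates of the two remaining margins are $\alpha$ and $\beta$ times the same nonzero constant. Their real coordinates are independent of $(\alpha,\gamma)$. The variable
$$\alpha-\rho\beta=(1-\rho^2)\alpha-\rho\gamma$$
is orthogonal to $1$, $\beta$ and $\bar\beta$. It is thus the residual of $\alpha$ after regression on $M_d^x$. But
$$\mathbb E[(\alpha-\rho\beta)\beta^2]=(1-\rho^2)\rho^2\,\mathbb E\alpha^3\neq0.$$
Taking real and imaginary parts shows that node $d$ fails the test. ∎

### D.3 Proof of Theorem 5(c)

Code each of the first $d-1$ variables by the cube roots of unity. Let nodes $1$ and $2$ be sources with means $\zeta_1$ and $\zeta_2$. For $3\le i<d$, let node $i$ have parents $i-1$ and $i-2$, and row mean $\zeta_i\,\bar x_{i-1}x_{i-2}$. All rows have densities.

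Put $p_i=\mathbb E_\theta[X_iX_{i-1}]$ and $q_i=\mathbb E_\theta[X_i\bar X_{i-1}]$. A cube root of unity satisfies $x\bar x=1$ and $\bar x^2=x$. So for $i\ge3$,
$$m_i=\zeta_i\bar q_{i-1},\qquad p_i=\zeta_im_{i-2},\qquad q_i=\zeta_ip_{i-1}.$$
Let $Q_i=3F_i-3$, so that $Q_1=Q_2=0$ and $Q_i=Q_{i-1}+Q_{i-2}+3$. Give $\zeta_1$ frequency $1$, and give $\zeta_i$ frequency $Q_{i-1}+1$ for $i\ge2$.

Starting from $p_2=\zeta_2\zeta_1$ and $q_2=\zeta_2\bar\zeta_1$, induction shows that $m_i$, $p_i$ and $q_i$ have frequencies $1$, $Q_{i-1}+2$ and $Q_i$, respectively. Each is a monomial in the $\zeta_l$ and $\bar\zeta_l$. Apply Lemma 2 with $\chi=x_{d-1}\bar x_{d-2}$ and $Q=Q_{d-1}$. Node $d$ then also has two parents. ∎

### D.4 Binary variables

Code the first $d-1$ variables by $\pm1$. Let them be sources whose means $m_i$ are independent and uniform on $[-\tfrac12,\tfrac12]$. Add node $d$ as in Lemma 2, with $\chi=x_1\cdots x_{d-1}$, so that $Z=m_1\cdots m_{d-1}$.

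For odd $r$, $\mathbb E[Z^rg]=0$ unless the monomial $g$ contains every $m_i$. The two processes therefore agree to degree $d-1$, while their one-unit distributions differ. So at least $d$ units per environment are needed.
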